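# Sharp Bounds from Graded Monotonic Effects on Directed Acyclic Graphs with Unrestricted Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

VanderWeele and Robins gave sufficient conditions on a signed directed acyclic graph for $E[Y\mid A=a,Z=z]$ to be non-decreasing in $a$. We replace their theorem by an exact, quantitative one. Each edge carries a convex set of rates at which the parent may move the distribution of the child upward and downward; a sign is a special case. Variables are real-valued, satisfy a linear growth condition, and have no prescribed ranges.

If $Z$ meets a graphical condition, the slopes of the conditional expectation lie in an interval computed by one backward pass, for every graph and every pattern of opposing paths. When the rate sets are bounded, every curve with slopes in this interval occurs, up to an additive constant, with three-valued mediators. If the graphical condition fails and no edge has an exactly known mean slope, there is no bound in either direction. For polygonal rate sets, under the same graphical condition, we also find the exact joint region for several outcomes.

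**Keywords:** Bayesian networks, conditional expectation, directed acyclic graphs, monotonicity, path analysis, sharp bounds

## 1. Introduction

Wellman (1990) and Druzdzel and Henrion (1993) studied how signs defined by stochastic dominance propagate through a network. VanderWeele and Robins (2009), hereafter VR, extended this work to conditioning on intermediate variables. Their Proposition 4, which we call the VR theorem, gives monotonicity of a conditional distribution under two kinds of hypotheses. Certain backdoor paths must be blocked, and every directed path that avoids the conditioning set must be positive. They asked whether the restrictions on the conditioning set could be weakened. Carter (2022) showed that the familiar device of reversing a signed edge is invalid for non-binary variables.

Signs cannot settle a conflict between a positive and a negative path, and several authors have added magnitudes. Wright's (1921) path rule does so for linear models. Renooij and van der Gaag (2002) propagate intervals in qualitative networks, and Kwisthout and Tel (2006) prove hardness results for inference with such intervals. VanderWeele and Tan (2012), whose aim is closest to ours, propagate edge-specific bounds on ratios of survivor probabilities. Unsigned Lipschitz bounds go back to Dobrushin (1970); see Cheridito and Eckstein (2023) for causal models. Jiang, Ding and Geng (2015) show that signs of conditional means are not transitive, although they can be combined with stochastic dominance on the preceding edge.

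We use an additive measure of edge strength for which the propagation problem can be solved exactly on every graph. Proposition 1 gives the bounds and contains the VR theorem. It is proved by a backward induction of the kind used in the work above. The main contribution is Proposition 2, which shows that this induction loses nothing when ranges are unrestricted, even if opposing paths share edges. This is unexpected, since the corresponding problem for linear models has a different answer and is NP-hard. Proposition 3 shows that, for unrestricted ranges and inexactly known mean slopes, our condition on the conditioning set cannot be weakened.

Section 2 fixes notation and Section 3 gives an example. Section 4 defines graded effects, and Section 5 contains the main results. Section 6 treats several outcomes and effect modification, and Section 7 discusses limitations. Proofs are in Appendix A.

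## 2. Notation and Directed Acyclic Graphs

Each node $V$ of a finite directed acyclic graph is a real variable given by $V=f_V(pa_V,\varepsilon_V)$, where $pa_V$ denotes its parents and the errors are independent. The *range* of $V$ is a Borel set containing all values of $f_V$ as the parents vary over their ranges. We assume that for some constant $\kappa$,

$$E|f_V(pa_V,\varepsilon_V)|\le \kappa(1+\|pa_V\|_1)$$

for all $V$ and all fixed parent values. Bounded variables satisfy this automatically. We write $S_V(v\mid pa_V)=P\{f_V(pa_V,\varepsilon_V)>v\}$.

Paths have no repeated nodes. An interior node of a path is a *collider* if both adjacent edges point into it. A path is *open* given $Z$ if each collider is in $Z$ or has a descendant in $Z$, and no other interior node is in $Z$. Otherwise it is *blocked*. If all paths between two sets are blocked given $Z$, the sets are conditionally independent given $Z$ (Lauritzen et al., 1990). A *backdoor path* from a node begins with an edge into that node.

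Throughout, $A$ and $Y$ are distinct nodes and $Z$ contains neither. For $a<a'$ and a random variable or vector $F$, put

$$\Delta(F)=E[F\mid A=a',Z=z]-E[F\mid A=a,Z=z].$$

A function *has slopes in* a set if all its difference quotients belong to that set. We use the convention $0\cdot\infty=0$.

## 3. Motivating Example

**Example 1.** We enlarge the smoking example of VR, using invented numbers. Let $A$, $R$ and $Y$ be indicators of smoking, hypercholesterolemia and cardiovascular disease. The graph contains $A\to R\to Y$ and $A\to Y$, a measured common cause $Q$ of all three, and an unmeasured cause $U$ of $Y$. The question is whether $U$ also causes $R$.

Add an indicator $D$ of weight loss and a blood pressure category $T\in\{-1,0,1\}$, with edges $A\to D\to T\to Y$ and $A\to T$. Suppose that, with the other parents held fixed:

- smoking always produces weight loss, which does not otherwise occur;
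- smoking raises $T$ stochastically, by $0.3$ on average;
- weight loss lowers $T$ stochastically, by $0.2$ on average;
- each step in $T$ adds between $0.1$ and $0.2$ to the risk of disease;
- smoking directly adds between $0.02$ and $0.05$ to that risk.

The path through $D$ is negative, so the VR theorem gives no testable implication. Linear path analysis says that the two paths through $T$ together contribute between $0.01$ and $0.02$. That conclusion is unsafe: their contribution can be negative (Appendix B, Counterexample 1). We return to this example in Section 5.

## 4. On the Definition of a Graded Effect

**Definition 1.** A *rate set* is a non-empty closed convex set $B\subseteq[0,\infty)^2$. A parent $W$ has a *graded effect* on $V$ with rate set $B$ if the following holds. For all $w<w'$ in the range of $W$, and all values of the other parents, there are functions $g^+,g^-\ge0$ such that

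$$S_V(\cdot\mid w',\ldots)-S_V(\cdot\mid w,\ldots)=g^+-g^-,\qquad \Big(\int g^+,\int g^-\Big)\in (w'-w)B .$$

A point $(p,q)\in B$ allows upward displacement at rate $p$ and downward displacement at rate $q$. The conditional mean then has slope $p-q$. The following table gives some choices.

| Knowledge about the edge | Rate set |
|---|---|
| weak positive monotonic effect, as in VR | $[0,\infty)\times\{0\}$ |
| weak negative monotonic effect | $\{0\}\times[0,\infty)$ |
| none | $[0,\infty)^2$ |
| positive, with mean slopes in $[\alpha,\beta]$ | $[\alpha,\beta]\times\{0\}$ |
| positive up to a defect $\gamma$ | $[\alpha,\beta]\times[0,\gamma]$ |
| non-decreasing conditional mean | $\{p\ge q\}$ |
| Wasserstein–Lipschitz with constant $\gamma$ | $\{p+q\le\gamma\}$ |

**Definition 2.** A *graded graph* has a rate set $B_{WV}$ on each edge $W\to V$. A *model* for it is a choice of ranges, equations and error distributions as in Section 2 that satisfies Definition 1 on every edge. The graph is *non-degenerate* if $p-q$ is non-constant on each rate set.

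Every signed graph in the sense of VR gives a non-degenerate graded graph.

## 5. Graded Effects and Conditional Expectations

Let $M$ be the set of nodes other than $A$ that lie on a directed path from $A$ to $Y$ avoiding $Z$. For $W\in M\cup\{A\}$, let $ch(W)$ be the set of its children in $M$. Let $\Pi$ be the set of parents of nodes of $M$ that lie outside $M\cup\{A\}$.

**Definition 3.** The set $Z$ is *admissible* for $(A,Y)$ if

1. no node of $M$ has a descendant in $Z$; and
2. every path between $A$ and $Y$ that is open given $Z$ is a directed path from $A$ to $Y$.

This adapts the adjustment criterion of Shpitser, VanderWeele and Robins (2010) by allowing $Z$ to intercept directed paths.

We consider outcomes $\psi(Y)$, where $\psi$ has slopes in a finite interval $[s,t]$. The mean of $Y$ corresponds to $s=t=1$. Set $\ell_Y=s$ and $u_Y=t$. For the other nodes $W\in M\cup\{A\}$, define in reverse order

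$$\ell_W=\sum_{V\in ch(W)}\ \inf_{(p,q)\in B_{WV}}(p\ell_V-qu_V),\qquad 
u_W=\sum_{V\in ch(W)}\ \sup_{(p,q)\in B_{WV}}(pu_V-q\ell_V). \tag{1}$$

The values $\ell_W=-\infty$ and $u_W=\infty$ are allowed. The computation takes two planar linear optimizations per edge.

Three lemmas lead to the bounds.

**Lemma 1.** Let $\mu_0,\mu_1$ be distributions with finite means whose survivor functions satisfy $S_1-S_0=g^+-g^-$, where $g^\pm\ge0$ have finite integrals $p$ and $q$. If $h$ is integrable under both and has slopes in $[\ell,u]$, then

$$p\ell-qu\le\int h\,d\mu_1-\int h\,d\mu_0\le pu-q\ell .$$

**Lemma 2.** Suppose $M\neq\emptyset$. Let $h(a,\pi)$ be the mean of $\psi(Y)$ when the equations of $M$ are solved with $A=a$ and $\Pi=\pi$. Then $h(\cdot,\pi)$ has slopes in $[\ell_A,u_A]$ for every $\pi$.

**Lemma 3.** Let $Z$ be admissible. If $M=\emptyset$, then $Y$ is independent of $A$ given $Z$. Otherwise $A$, $Z$ and $\Pi$ are non-descendants of $M$, the set $\Pi$ is independent of $A$ given $Z$, and

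$$E[\psi(Y)\mid A=a,Z=z]=\int h(a,\pi)\,P(d\pi\mid z).$$

For admissible $Z$ we always use the versions of the conditional expectation given by Lemma 3.

**Proposition 1.** If $Z$ is admissible, then in every model, for every $\psi$ with slopes in $[s,t]$, almost every $z$, and all $a<a'$ in the range of $A$,

$$\ell_A\,(a'-a)\le\Delta(\psi(Y))\le u_A\,(a'-a).$$

If all edges are positive with mean slopes in $[\alpha_e,\beta_e]$, the bounds for the mean are $\sum\prod\alpha_e$ and $\sum\prod\beta_e$. Here the sums run over directed paths from $A$ to $Y$ avoiding $Z$. One-point rate sets give Wright's rule. When $s=t$, only the mean slopes of the edges into $Y$ matter, as in Theorems 3 and 7 of Jiang et al. (2015).

The hypotheses of the next lemma are the conditioning hypotheses of the VR theorem.

**Lemma 4.** Suppose $A$ is not a descendant of $Y$. Let $X$ be a set of non-descendants of $A$ blocking all backdoor paths from $A$ to $Y$. Let $R=(R_1,\dots,R_m)$ be an ordered list of intermediate nodes on directed paths from $A$ to $Y$. Suppose that the backdoor paths from each $R_i$ to $Y$ are blocked by $X,A,R_1,\dots,R_{i-1}$. Then $X\cup R$ is admissible.

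**Corollary 1 (the VR theorem).** If in addition every directed path from $A$ to $Y$ avoiding $R$ has positive sign, then $P(Y>y\mid a,x,r)$ is non-decreasing in $a$.

Admissibility is strictly weaker than these hypotheses. Take $A\to Y$, $A\to R_1\to R_2\to Y$ and $R_2\leftarrow U\to Y$. The set $\{R_1,R_2\}$ is admissible, although $R_2$ and $Y$ are confounded.

Recursion (1) may use one slope of an edge for an upward disturbance and another slope of the same edge for a downward disturbance. A linear model cannot do this. A nonlinear model can, because the two disturbances may cross different thresholds of the same variable. The next lemma uses each threshold as a separate *channel*. The device resembles the doubling of variables used to embed a dynamical system in a monotone one (Enciso, Smith and Sontag, 2006), but here the graph is unchanged.

**Lemma 5.** Let $Z$ be admissible, and let $c\mapsto\bar c$ be an involution of $\{1,\dots,N\}$. For each $c$ choose

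- a point $(p^c_{WV},q^c_{WV})\in B_{WV}$ for every edge into a node of $M$;
- a vector $e^c_V\in\mathbb R^n$ for every $V\in M$;
- a non-decreasing function $x_A^c$ on $\mathbb R$, such that $\sum_c x_A^c(a)=a$.

Put $e_A^c=0$ and define

$$k_W^c=e_W^c+\sum_{V\in ch(W)}\big(p^c_{WV}k_V^c-q^c_{WV}k_V^{\bar c}\big). \tag{2}$$

There is a model with bounded variables in which each $V\in M$ has range $\{0,d_V,\dots,Nd_V\}$ for some $d_V>0$, and, with $x_V^c(v)=d_V1(v\ge cd_V)$,

$$\Delta\Big(\sum_{V\in M}\sum_c e_V^c\,x_V^c(V)\Big)=\sum_c k_A^c\{x_A^c(a')-x_A^c(a)\}. \tag{3}$$

The model can be chosen so that $(A,Z)$ has positive density on any given bounded set.

**Proposition 2.** Let $Z$ be admissible.

(a) Suppose the rate sets are bounded, and let $m:\mathbb R\to\mathbb R$ have slopes in $[\ell_A,u_A]$. There are a model and a function $\psi$ with slopes in $[s,t]$ such that

$$\Delta(\psi(Y))=m(a')-m(a)$$

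for all $a<a'$ in the range of $A$ and almost every $z$. Each node of $M$ takes three values, and $(A,Z)$ can be given a positive density on any prescribed bounded set. If $s=t=1$, then $\psi$ is the identity.

(b) Suppose $\sum_{W\in pa_V}\sup_{B_{WV}}(p+q)<1$ for every node $V$. Then both bounds of Proposition 1 are attained, for a suitable such $\psi$, in one model whose variables have a positive joint distribution on the values $\{-1,0,1\}$.

(c) For arbitrary rate sets, $\ell_A$ and $u_A$ are the infimum and supremum of $\Delta(\psi(Y))/(a'-a)$ over all models and all $\psi$ with slopes in $[s,t]$.

For the remaining conditioning sets, the rate sets give no bound.

**Proposition 3.** Suppose the graph is non-degenerate and $Z$ is not admissible. Fix $z$, values $a_1<\dots<a_n$, real numbers $y_1,\dots,y_n$, and $\eta>0$. There is a model with finite ranges such that, for each $i$, the event $\{A=a_i,Z=z\}$ has positive probability and $|Y-y_i|<\eta$ on that event.

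**Corollary 2.** On a non-degenerate graded graph, $E[Y\mid a,z]$ is non-decreasing in $a$ in every model if and only if $Z$ is admissible and $\ell_A\ge0$ for $[s,t]=[1,1]$. Likewise, $P(Y>y\mid a,z)$ is non-decreasing in $a$ for every $y$ in every model if and only if $Z$ is admissible and $\ell_A\ge0$ for $[s,t]=[0,1]$.

In the models constructed for Propositions 2 and 3, each structural equation is monotone along every signed edge. Assuming monotonic effects in the stronger, structural sense of VR therefore improves neither result.

Assuming linearity changes the problem considerably. Give the edges $A\to V_i$ and $W_j\to Y$ coefficients in $[0,1]$, and give $V_i\to W_j$ the fixed coefficient $c_{ij}$. The total effect is $\sum c_{ij}\alpha_i\beta_j$ with $\alpha_i,\beta_j\in[0,1]$. Its largest absolute value is the cut norm $\max_{I,J}|\sum_{i\in I,j\in J}c_{ij}|$, which is NP-hard to compute (Alon and Naor, 2006). The exact range in the larger, nonparametric class needs only (1).

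**Example 1 (Revisited).** If $U$ does not cause $R$, then $Z=\{Q,R\}$ is admissible and $M=\{D,T,Y\}$. Recursion (1) gives $[\ell_T,u_T]=[0.1,0.2]$ and $[\ell_D,u_D]=[-0.04,-0.02]$. Hence

$$\ell_A=0.02+0.03-0.04=0.01,\qquad u_A=0.05+0.06-0.02=0.09 .$$

In every stratum of $(Q,R)$, the risk difference for smoking must lie in $[0.01,0.09]$. Monotonicity holds despite the negative path. Given the other assumptions, a risk difference outside this interval on either side shows that the edge $U\to R$ is present.

## 6. Several Outcomes and Effect Modification

Let $\mathbf Y=(Y_1,\dots,Y_n)$ consist of distinct nodes outside $Z\cup\{A\}$, and let $M$ now be the union of their sets $M$. For $\theta\in\mathbb R^n$, put $\theta_W=\theta_j$ if $W=Y_j$ and $\theta_W=0$ otherwise. For $W\in M\cup\{A\}$ define

$$u_W(\theta)=\theta_W+\sum_{V\in ch(W)}\max_{(p,q)\in B_{WV}}\{p\,u_V(\theta)+q\,u_V(-\theta)\}, \tag{4}$$

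and let $K=\{k:\theta\cdot k\le u_A(\theta)\text{ for all }\theta\}$.

**Proposition 4.** Suppose each rate set is the convex hull of finitely many points, and $Z$ is admissible for each $(A,Y_j)$. Then $K$ is a polytope, and $\Delta(\mathbf Y)\in(a'-a)K$ in every model. Conversely, for every $m:\mathbb R\to\mathbb R^n$ with slopes in $K$, there is a model with $\Delta(\mathbf Y)=m(a')-m(a)$. In it, $(A,Z)$ can be given a positive density on any prescribed bounded set.

For instance, take $A\to Y_1\to Y_2$ with positive edges and mean slopes in $[0,1]$ and $[1,2]$. Then $K$ is the triangle $0\le k_1\le1$, $k_1\le k_2\le2k_1$, which is smaller than the product of the two separate intervals.

We return to a single outcome. VR showed that qualitative effect modification is impossible when all directed paths have the same sign. The next result allows opposing paths. Write $Y_a$ for the value of $Y$ when $A$ is set to $a$.

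**Proposition 5.** Compute (1) with $Z=\emptyset$ and $s=t=1$. For every set $Q$ of non-descendants of $A$ and all $a<a'$, almost surely

$$\ell_A(a'-a)\le E[Y_{a'}-Y_a\mid Q]\le u_A(a'-a).$$

In particular, if $\ell_A\ge0$ or $u_A\le0$, the effect cannot be positive in one stratum of $Q$ and negative in another.

## 7. Concluding Remarks

For non-degenerate graded graphs with unrestricted ranges, Corollary 2 replaces both kinds of hypotheses in the VR theorem by necessary and sufficient ones. In that setting it answers the question of how far the restrictions on the conditioning set can be relaxed.

If the ranges are prescribed, Proposition 1 remains valid, but we have proved sharpness only in the case covered by Proposition 2(b). Two-valued mediators may permit narrower bounds. A binary exposure can also give monotonicity despite an open backdoor path, as in Proposition 5 of VR. We have not characterized these cases.

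## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $X_0,X_1$ be the quantile transforms of a single uniform variable under $\mu_0,\mu_1$. For each $v$, the events $\{X_0>v\}$ and $\{X_1>v\}$ are nested. With $r=\int\min(g^+,g^-)$, it follows that

$$E(X_1-X_0)_+=\int(S_1-S_0)_+=p-r,\qquad E(X_0-X_1)_+=q-r .$$

Since $h(X_1)-h(X_0)\le u(X_1-X_0)_+-\ell(X_0-X_1)_+$, the difference of integrals is at most

$$(p-r)u-(q-r)\ell=pu-q\ell-r(u-\ell)\le pu-q\ell .$$

If $u$ or $\ell$ is infinite, either the asserted bound is infinite or the corresponding coefficient is zero. In the latter case $r=0$ and the first expression is already the asserted bound. For the lower bound, replace $h$ by $-h$. ∎

### A.2 Proof of Lemma 2

Fix $\pi$ and list $M$ as $V_1,\dots,V_k=Y$, with parents before children. Put $h_k=\psi(v_k)$ and

$$h_{j-1}(a,v_1,\dots,v_{j-1})=\int h_j(a,v_1,\dots,v_j)\,P(dv_j\mid pa_{V_j}).$$

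Then $h_0=h(\cdot,\pi)$. Every $h_j$ has at most linear growth, so all the integrals below exist.

We claim that for $W\in\{A,V_1,\dots,V_j\}\setminus\{Y\}$, the slopes of $h_j$ in $W$ lie between the two sums in (1), restricted to children $V_i$ with $i>j$. This holds for $j=k$, when the slopes and the sums are zero.

Assume the claim for $j$. The slopes of $h_j$ in $V_j$ then lie in $[\ell_{V_j},u_{V_j}]$: for $j<k$ all children of $V_j$ come later, and for $j=k$ this is the hypothesis on $\psi$. Let $W$ precede $V_j$ and let $w<w'$. Suppressing the other arguments,

$$h_{j-1}(w')-h_{j-1}(w)=\int\{h_j(w',v)-h_j(w,v)\}P(dv\mid w')+\int h_j(w,v)\{P(dv\mid w')-P(dv\mid w)\}.$$

The claim for $j$ bounds the first term. The second is zero unless $W\to V_j$ is an edge. In that case Definition 1 and Lemma 1 place it between $w'-w$ times the two terms for $V_j$ in (1). This proves the claim for $j-1$. The case $j=0$ is the lemma. ∎

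### A.3 Proof of Lemma 3

If $M=\emptyset$, no directed path from $A$ to $Y$ is open, so all paths are blocked.

Suppose $M\ne\emptyset$. By acyclicity $A$ is not a descendant of $M$, and by condition 1 no node of $Z$ is. If $W\in\Pi\setminus Z$ were a descendant of $M$, the connecting directed path would avoid $Z$. Then $W$ would belong to $M$, which it does not. Thus $(A,Z,\Pi)$ is independent of the errors of $M$.

Suppose next that $\gamma$ is an open path from $A$ to some $W\in\Pi\setminus Z$. Let $\rho$ be a directed path from $W$ through $M$ to $Y$, and let $V$ be the first node of $\gamma$ on $\rho$. Following $\gamma$ to $V$ and then $\rho$ gives an open path from $A$ to $Y$. By condition 2 it is directed, so $V\in M$.

The whole of $\gamma$ is not directed, since $W\notin M$. Its first collider is therefore $V$ or a descendant of $V$. Since $\gamma$ is open, $V$ has a descendant in $Z$, contrary to condition 1.

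Hence $\Pi$ is independent of $A$ given $Z$. The formula follows by conditioning on $(A,Z,\Pi)$ and averaging over $\Pi$. ∎

### A.4 Proof of Proposition 1

If $M=\emptyset$, then $\ell_A=u_A=0$ and Lemma 3 applies. Otherwise integrate the inequalities of Lemma 2 against $P(d\pi\mid z)$ and use Lemma 3. ∎

### A.5 Proof of Lemma 4 and Corollary 1

Put $Z=X\cup R$, $R_0=A$ and $Z_i=X\cup\{R_0,\dots,R_{i-1}\}$. By hypothesis, $Z_i$ blocks the backdoor paths from $R_i$ to $Y$ for $i=0,\dots,m$. In this proof each node counts as its own ancestor.

*Condition 1.* Suppose $V\in M$ has a directed path to $Z$, and stop that path at its first node in $Z$. This node is a descendant of $A$, so it is some $R_i$. Take also a directed path from $V$ to $Y$ avoiding $Z$. Joining the two at their last common node gives a backdoor path from $R_i$ to $Y$ with no collider and no interior node in $Z_i$. This is a contradiction.

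*Condition 2.* Suppose $\gamma$ is open given $Z$ and is not directed from $A$ to $Y$. Give a collider of $\gamma$ the index $-1$ if it is an ancestor of $X$. Otherwise give it the least $i$ such that it is an ancestor of $R_i$.

If no index is non-negative, then $\gamma$ is open given $X$ and so is not a backdoor path. Its first collider is then a descendant of $A$ and an ancestor of $X$, which is impossible.

Otherwise let $i\ge0$ be the largest index and $C$ the last collider with that index. Let $\sigma$ be a directed path from $C$ to $R_i$. It avoids $Z_i$, by the definition of the index. Let $V$ be the last node of $\sigma$ on the part of $\gamma$ from $C$ to $Y$. Follow $\sigma$ backward from $R_i$ to $V$, and then follow $\gamma$ to $Y$.

This is a backdoor path. That is clear if $V\ne R_i$; if $V=R_i$, then $R_i$ is an interior node of $\gamma$ belonging to $Z$, and hence a collider of $\gamma$. All colliders of the new path have index below $i$, and its other interior nodes avoid $Z_i$. It is therefore open given $Z_i$, a contradiction.

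*Corollary 1.* Apply $\arctan$ to every variable. This preserves signs and ensures the growth condition. Use the first three rate sets in the table of Section 4, with $[s,t]=[0,1]$.

For $W\in M$, all directed paths from $W$ to $Y$ avoiding $Z$ have the same sign, as one sees by prefixing a fixed such path from $A$ to $W$. By induction in (1), $[\ell_W,u_W]$ lies in the closed half-line of that sign. It follows that $\ell_A\ge0$. Apply Proposition 1 to $\psi(v)=\min\{(v-y)_+,\eta\}$, divide by $\eta$, and let $\eta\downarrow0$. ∎

### A.6 Proof of Lemma 5

*Construction.* Define the nodes with parents before children. For $V\notin M$, choose $(p,q)\in B_{WV}$ for each parent, put $\beta_{WV}=p-q$, and set

$$V=\sum_W\beta_{WV}W+\varepsilon_V. \tag{5}$$

This satisfies Definition 1. The difference of survivor functions has constant sign and integral $(p-q)(w'-w)$, and we may add to both $g^+$ and $g^-$ a non-negative function with integral $\min(p,q)(w'-w)$.

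Take these errors uniform on bounded intervals. The nodes of $Z\cup\{A\}$ have no ancestors in $M$. Choosing successive intervals wide enough gives $(A,Z)$ a positive density on the required set.

For $W\in\Pi$ put $x_W^1(w)=w$, and $x_W^c=0$ for $c>1$. Every parent $W$ of a node in $M$ then has non-decreasing functions $x_W^c$ whose sum is the identity on its range. For $V\in M$ put

$$\sigma_V^c=\sum_{W\in pa_V}\big\{p^c_{WV}\,x_W^c(w)-q^{\bar c}_{WV}\,x_W^{\bar c}(w)\big\}, \tag{6}$$

$$P(V\ge cd_V\mid pa_V)=1-\frac{c}{N+1}+\frac{\sigma_V^c}{d_V},\qquad c=1,\dots,N .$$

The parents have bounded ranges, so this defines a distribution once $d_V>2(N+1)\max_c\sup|\sigma_V^c|$. Generate $V$ from a uniform error by the quantile transform.

*Rates.* Change one parent from $w$ to $w'>w$, and let $\delta^c=x_W^c(w')-x_W^c(w)\ge0$. On $[(c-1)d_V,cd_V)$ the survivor function changes by $(p^c\delta^c-q^{\bar c}\delta^{\bar c})/d_V$. Use the two terms to define $g^+$ and $g^-$. Their integrals form the vector

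$$\sum_c\delta^c(p^c,q^c),$$

which lies in $(w'-w)B_{WV}$ by convexity. Thus Definition 1 holds. The quantile transform also makes $f_V$ monotone along each signed edge.

*Effect.* Write $\Delta_V^c=\Delta(x_V^c(V))$. By Lemma 3, $\Delta_W^c=0$ for $W\in\Pi$, and $\varepsilon_V$ is independent of $(pa_V,A,Z)$ for $V\in M$. Also $E[x_V^c(V)\mid pa_V]$ equals $\sigma_V^c$ plus a constant. Hence

$$\Delta_V^c=\sum_{W\in pa_V\cap(M\cup\{A\})}\big(p^c_{WV}\Delta_W^c-q^{\bar c}_{WV}\Delta_W^{\bar c}\big).$$

Multiply by $k_V^c$, sum over $V\in M$ and $c$, and interchange $c$ and $\bar c$ in the second term. By (2),

$$\sum_{V\in M}\sum_c k_V^c\Delta_V^c=\sum_{W\in M\cup\{A\}}\sum_c(k_W^c-e_W^c)\Delta_W^c .$$

Cancelling common terms gives (3). ∎

### A.7 Proof of Proposition 2

If $M=\emptyset$, all contrasts in the constructions below vanish by Lemma 3, as required. Assume $M\neq\emptyset$.

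(a) Use two channels, labelled $+$ and $-$ and exchanged by the involution. On the edges appearing in (1), let $(p^+,q^+)$ attain the supremum and $(p^-,q^-)$ the infimum. These points exist by compactness. Choose arbitrary points on the other edges.

Put $e_Y^+=t$, $e_Y^-=s$, and all other $e_V^c=0$. Comparing (1) with (2) gives $k_W^+=u_W$ and $k_W^-=\ell_W$. If $\ell_A<u_A$, put

$$x_A^+(a)=\frac{m(a)-\ell_Aa}{u_A-\ell_A},\qquad x_A^-(a)=\frac{u_Aa-m(a)}{u_A-\ell_A}.$$

These functions are non-decreasing, sum to $a$, and satisfy $u_Ax_A^++\ell_Ax_A^-=m$. If $\ell_A=u_A$, take $x_A^+(a)=a$ and $x_A^-=0$. Now (3) is the assertion, with $\psi=t\,x_Y^++s\,x_Y^-$.

(b) Keep these choices of rates. For every node use $x^+(v)=\max(v,0)$ and $x^-(v)=\min(v,0)$ on $\{-1,0,1\}$, and define $\sigma_V^\pm$ by (6). Then $\sigma_V^+\ge0\ge\sigma_V^-$ and

$$\sigma_V^+-\sigma_V^-\le\sum_{W\in pa_V}\sup_{B_{WV}}(p+q)<1 .$$

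For small $\eta>0$, set $P(V=1\mid pa_V)=\eta+\sigma_V^+$ and $P(V=-1\mid pa_V)=\eta-\sigma_V^-$. All three values then have positive probability.

The survivor function is a constant plus $\sigma_V^-$ on $[-1,0)$, and a constant plus $\sigma_V^+$ on $[0,1)$. The last two steps of A.6 therefore apply unchanged. By (3), the contrast from $a=0$ to $a'=1$ equals $u_A$, and the contrast from $-1$ to $0$ equals $\ell_A$.

(c) Intersect every rate set with $[0,j]^2$; the intersections are non-empty for large $j$. Models for the smaller sets are models for the original ones. By induction in (1), the upper endpoints increase to $u_W$ and the lower endpoints decrease to $\ell_W$ as $j\to\infty$, because increasing limits commute with suprema. Apply (a) with linear $m$, and then Proposition 1. ∎

### A.8 Proof of Proposition 3

Put $H=Z\cup\{A\}$. Call a directed path *free* if none of its interior nodes lies in $H$. For any node $V$, let $N(V)$ be the set of nodes outside $H$ with a free path to $V$. This includes $V$ itself when $V\notin H$.

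Link two nodes $D,D'\in H$ if $N(D)\cap N(D')\neq\emptyset$, or if one of them is $A$ and has a free path to the other. Let $H^*$ be the connected component of $A$ under these links, and put $N^*=\bigcup_{D\in H^*}N(D)$.

*Step 1: $N^*$ meets $N(Y)$.* Suppose condition 1 fails. Then some $V\in M$ has a free path to a node $D\in Z$. There is also a free path from $A$ through $V$ to $D$. So $D\in H^*$ and $V\in N(D)\cap N(Y)$.

Suppose condition 2 fails on a path with colliders $C_1,\dots,C_k$, where $k\ge0$. Let $D_j$ be the first node of $H$ on a directed path from $C_j$ to $Z$, possibly $C_j$ itself, and put $D_0=A$. The colliders divide the path into $k+1$ segments. Each segment has a node $T_j$, for $j=0,\dots,k$, from which it is directed toward both ends.

For $1\le j<k$ we have $T_j\in N(D_j)\cap N(D_{j+1})$. If $k\ge1$, then either $T_0\in N(A)\cap N(D_1)$, or $T_0=A$ and there is a free path from $A$ to $D_1$. Thus every $D_j$ lies in $H^*$. Finally $T_k\in N(D_k)\cap N(Y)$. For $k=0$ this uses $T_0\ne A$, which holds because the path is not directed from $A$ to $Y$.

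*Step 2: equations.* Use (5) at every node. Let $b_{WV}$ be the sum, over free paths from $W$ to $V$, of the products of coefficients. When such a path exists, $b_{WV}$ is a non-zero polynomial in the coefficients. By non-degeneracy, each coefficient ranges over an interval with interior. We may therefore choose them so that none of these polynomials vanishes.

Substituting the equations of nodes outside $H$ gives, for $D\in H$,

$$D=\sum_{D'\in H\setminus\{D\}}b_{D'D}D'+\sum_{W\in N(D)}b_{WD}\,\varepsilon_W+\varepsilon_D. \tag{7}$$

By acyclicity, the event $\{A=a_i,Z=z\}$ occurs exactly when all the equations (7) hold with these values inserted.

*Step 3: errors.* Choose numbers $\xi_W^1,\dots,\xi_W^n$ for each $W\in N^*$, and call the whole array $\xi$. For $D\in H^*$, let $\xi_D^i$ be the value of $\varepsilon_D$ that solves (7) when $A=a_i$, $Z=z$ and $\varepsilon_W=\xi_W^i$. For $V\in N^*\cup H^*$ put $\varepsilon_V=\xi_V^{J(V)}$, where the indices $J(V)$ are independent and uniform on $\{1,\dots,n\}$.

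Set all other errors of nodes outside $H$ to zero. For $D\in H\setminus H^*$, equation (7) involves neither $A$ nor the errors of $N^*$. Take $\varepsilon_D$ to be the constant that makes it hold at $Z=z$.

At $A=a_i$ and $Z=z$, equation (7) for $D\in H^*$ becomes

$$\sum_{W\in N(D)}b_{WD}\big(\xi_W^{J(W)}-\xi_W^{J(D)}\big)+b_{AD}\big(a_i-a_{J(D)}\big)=0,$$

where $b_{AA}$ is to be read as $-1$. For fixed indices the left side is affine in $\xi$. It vanishes identically only if $J(W)=J(D)$ for all $W\in N(D)$, and $J(D)=i$ whenever $b_{AD}\ne0$.

Choose $\xi$ outside the zero sets of all those finitely many affine functions that do not vanish identically. Such arrays are dense. Following the links from $A$ now shows that $\{A=a_i,Z=z\}$ occurs exactly when every index equals $i$. This event has positive probability, and on it

$$Y=b_{AY}a_i+\sum_{D\in Z}b_{DY}z_D+\sum_{W\in N^*\cap N(Y)}b_{WY}\,\xi_W^i .$$

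By Step 1, the affine map from $\xi$ to these $n$ values is onto $\mathbb R^n$. By density we can bring each value within $\eta$ of $y_i$. All errors take finitely many values, so all ranges can be taken finite. ∎

### A.9 Proof of Corollary 2

Sufficiency follows from Proposition 1, using the functions $\psi$ of A.5 for the survivor function.

If $Z$ is not admissible, Proposition 3 gives a model in which the conditional mean decreases. If $Z$ is admissible and $\ell_A<0$, the construction in Proposition 2(c) gives a model in which $E[\psi(Y)\mid a,z]$ has constant negative slope. Here $\psi$ is the identity when $[s,t]=[1,1]$, and is non-decreasing when $[s,t]=[0,1]$. A decrease in the mean of a non-decreasing function of $Y$ rules out monotonicity of all the survivor probabilities. ∎

### A.10 Proof of Proposition 4

Fix $\theta$ and add a childless node $Y^*=\theta\cdot\mathbf Y$. Give the edge $Y_j\to Y^*$ the one-point rate set $\{((\theta_j)_+,(-\theta_j)_+)\}$. The set $Z$ is admissible for $(A,Y^*)$, since every open path to $Y^*$ extends an open path to some $Y_j$, and $Y^*$ has no descendants. By induction, (1) gives the interval $[-u_W(-\theta),u_W(\theta)]$ at $W$. Proposition 1 then yields $\Delta(\mathbf Y)\in(a'-a)K$.

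The conclusions of Lemma 3 about $M$ and $\Pi$ hold for the union $M$, by applying that lemma to $Y^*$. So Lemma 5 holds for the union as well.

For each $\theta\ne0$, choose vertices $(p^\theta,q^\theta)$ of the rate sets attaining the maxima in (4). Treat $\theta$ as a channel, with $\bar\theta=-\theta$. Let $e_W^\theta$ be the $j$th unit vector if $W=Y_j$, and zero otherwise. Induction in (2) gives $\theta\cdot k_W^\theta=u_W(\theta)$. The left side of (3) is $\Delta(\mathbf Y)$, because outcomes outside $M$ have zero contrast.

Lemma 5 with the channels $\pm\theta$ and $x_A^\theta(a)=a$ shows that the slope $k_A^\theta$ occurs in a model. Hence $k_A^\theta\in K$. Only finitely many vectors $k_A^\theta$ arise. Their convex hull lies in $K$ and reaches the bound $u_A(\theta)$ in every direction, so it equals $K$.

Choose a finite set $\Theta=-\Theta$ of non-zero directions producing all these vectors. The function $m$ is Lipschitz, with $m'\in K$ almost everywhere. By triangulating $K$, write

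$$m'(a)=\sum_{\theta\in\Theta}\lambda_\theta(a)\,k_A^\theta$$

with measurable non-negative weights summing to one. Apply Lemma 5 with channel set $\Theta$ and $x_A^\theta(a)=\int_0^a\lambda_\theta$. ∎

### A.11 Proof of Proposition 5

If $M=\emptyset$, then $Y_{a'}=Y_a$ and $\ell_A=u_A=0$. Otherwise, because $Z=\emptyset$, no node of $\Pi$ is a descendant of $A$. So $(\Pi,Q)$ is unaffected by the intervention and is independent of the errors of $M$. Therefore

$$E[Y_{a'}-Y_a\mid Q]=E[h(a',\Pi)-h(a,\Pi)\mid Q],$$

and Lemma 2 applies. ∎

## Appendix B. Counterexamples

### B.1 Counterexample 1

Linear path analysis can give the wrong sign even when every edge is monotone. Keep only the nodes $A,D,T,Y$ of Example 1, and omit the edge $A\to Y$. Let $D=A$, and let

$$P(T=-1\mid a,d)=0.3(1-a),\qquad P(T=1\mid a,d)=0.2(1-d).$$

Let $P(Y=1\mid T)$ equal $0$, $0.1$ and $0.3$ at $T=-1,0,1$. The four edges satisfy the assumptions of the example.

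A linear model would give an effect in $(0.3-0.2)\times[0.1,0.2]=[0.01,0.02]$. In fact $E[Y\mid A=0]=0.11$ and $E[Y\mid A=1]=0.10$. The effect is $-0.01$, which is the lower bound given by (1).

### B.2 Counterexample 2

Non-degeneracy cannot simply be dropped from Proposition 3. Take the edges $U\to A$, $U\to V\to Y$ and $U\to Y$. Give $U\to V$ and $V\to Y$ the rate set $\{(1,0)\}$, and give $U\to Y$ the rate set $\{(0,1)\}$.

The empty set is not admissible. However, in every model $E[V\mid U]=U+c$ and $E[Y\mid V,U]=V-U+c'$ for some constants $c,c'$. Hence $E[Y\mid U]$ is constant, and so is $E[Y\mid A]$.

## References

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803, 2006.

J. S. Carter. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344, 2022.

P. Cheridito and S. Eckstein. Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085, 2023.

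R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and its Applications*, 15:458–486, 1970.

M. J. Druzdzel and M. Henrion. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of AAAI*, 548–553, 1993.

G. A. Enciso, H. L. Smith and E. D. Sontag. Nonmonotone systems decomposable into monotone systems with negative feedback. *Journal of Differential Equations*, 224:205–227, 2006.

Z. Jiang, P. Ding and Z. Geng. Qualitative evaluation of associations by the transitivity of the association signs. *Statistica Sinica*, 25, 2015. arXiv:1405.4258.

J. Kwisthout and G. Tel. Complexity results for enhanced qualitative probabilistic networks. In *Proceedings of the European Workshop on Probabilistic Graphical Models*, 2006.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

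S. Renooij and L. C. van der Gaag. From qualitative to quantitative probabilistic networks. In *Proceedings of UAI*, 422–429, 2002.

I. Shpitser, T. J. VanderWeele and J. M. Robins. On the validity of covariate adjustment for estimating causal effects. In *Proceedings of UAI*, 2010.

T. J. VanderWeele and J. M. Robins. Properties of monotonic effects on directed acyclic graphs. *Journal of Machine Learning Research*, 10:699–718, 2009.

T. J. VanderWeele and Z. Tan. Directed acyclic graphs with edge-specific bounds. *Biometrika*, 99:115–126, 2012.

M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.

S. Wright. Correlation and causation. *Journal of Agricultural Research*, 20:557–585, 1921.
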